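# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR DEGREE-CORRECTED RICCI CURVATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Edge curvatures help locate communities in networks, and using them statistically requires knowing how they fluctuate. The Degree-Corrected Ricci Curvature (DCRC) was recently shown to be asymptotically normal under the degree-corrected block model (DCBM), with either a population or an estimated standard error. The existing proof uses moment estimates, a decomposition of the noise, Lyapunov's theorem and a separate analysis of the variance estimator. We obtain both limits at once from one inequality, one identity and one elementary lemma on Bernoulli sums. The proof computes no variance, needs only two of the six original assumptions, and does not use the block structure. We also give short proofs of the accompanying diagonal-dominating property and large-deviation bounds, with two necessary corrections.

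## 1 INTRODUCTION

Social, biological and technological networks often divide into communities. Discrete curvature offers one way to find them: edges between communities tend to have low curvature, so deleting low-curvature edges exposes the partition (Sia et al., 2019; Park & Li, 2025). The manuscript *Degree-Corrected Ricci Curvature for Networks*, cited below as [DC], shows that uneven degrees can defeat this strategy. Its remedy, DCRC, divides the number of common neighbors of two adjacent nodes by the product of their degrees. The same ratio appeared earlier as a similarity index in Leicht et al. (2006).

Several related statistics have been analyzed in random graphs. Sarkar et al. (2015) show that common neighbors recover clusters in sufficiently dense block models. Kotharkar (2026) proves uniform concentration of Lin–Lu–Yau curvature in the balanced two-block model. Closest in method, Feng et al. (2023, Theorem 1) prove a normal limit for the Jaccard index in Erdős–Rényi graphs by clearing its denominator. For DCRC, [DC] proves a population ordering, large-deviation bounds and, finally, a normal limit in two forms (its Theorems 4 and 5). We regard this limit as its main theorem, and we know of no other proof of it.

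That proof estimates each quantity separately in terms of the model parameters. It is enough to compare the quantities with one another. Our contributions are as follows.

**Theory.** Theorem 3 contains Theorems 4 and 5 of [DC], with the same centering and normalizations and with weaker hypotheses. Its whole proof consists of equations 2, 3 and 5 and Appendices A.1 and A.5. The only outside results used are Lévy's continuity theorem and Slutsky's lemma.

**Methodology.** We treat the two degrees and the common-neighbor count as three instances of one lemma, and we write both normalized statistics with a common numerator. The ingredients are classical. Clearing the denominator of a ratio is the device of Fieller (1954), and the lemma is the textbook comparison of Bernoulli and Poisson characteristic functions (see Durrett, 2019, Chapter 3). The observation that the degrees contribute negligible noise is due to [DC].

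**Application.** The same identity yields the large-deviation bounds. We also reprove the diagonal-dominating property, so all three guarantees of [DC] are covered.

All proofs are in the Appendix, and none relies on a result of [DC].

## 2 THE EXISTING PROOF AND ITS LIMITATIONS

**Curvature and model.** Let $A$ be the adjacency matrix of a simple undirected graph on $n$ nodes. Write $n_i=\sum_u A_{iu}$ and $n_{ij}=(A^2)_{ij}$.

**Definition 1** (DCRC). *For an edge $(ij)$, set $\mathrm{DCRC}(i,j)=n_{ij}/(n_in_j)$.*

**Definition 2** (Independent edges and DCBM). *Let $\Omega\in[0,1]^{n\times n}$ be symmetric. In the independent-edge model, the entries $A_{uv}$, $u<v$, are independent $\mathrm{Bernoulli}(\Omega_{uv})$ variables. The DCBM (Karrer & Newman, 2011) is the case*
$$\Omega_{uv}=\theta_u\theta_v\,\pi_u'P\pi_v .$$
*Here $\theta_u\in(0,1)$, the matrix $P\in[0,1]^{K\times K}$ is symmetric with unit diagonal, and $\pi_u$ is the coordinate vector $e_k$ when $u$ lies in community $\mathcal C_k$.*

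All parameters, and the pair $i\ne j$, may depend on $n$. Statements about the random curvature are conditional on $A_{ij}=1$, so they presuppose $\Omega_{ij}>0$. The population quantities are
$$n_i^*=\sum_{u=1}^n\Omega_{iu},\qquad n_{ij}^*=\sum_{u=1}^n\Omega_{iu}\Omega_{ju},\qquad \mathrm{DCRC}^*(i,j)=\frac{n_{ij}^*}{n_i^*n_j^*}.\tag{1}$$
Equation 4 below shows that these agree with the definitions in [DC].

**The existing proof.** The argument of [DC] (Appendices B.1, B.4, B.7 and B.8) has five stages.

1. It estimates the means and variances of the counts in terms of $\theta$ and $P$.
2. It uses these estimates to control the degrees.
3. It splits the noise in $n_{ij}$ into two linear sums and a bilinear sum, and discards the linear sums by variance bounds.
4. It verifies a fourth-moment Lyapunov condition for the bilinear sum.
5. It proves consistency of the estimated standard error through three further limits.

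Along the way it uses $n_{ij}^*\asymp\theta_i\theta_j\|\theta\|^2$, which can fail across communities when $P$ varies with $n$. We need neither this estimate nor the decomposition and moment calculations.

**A motivating example.** Suppose every entry of $\Omega$ equals a small number $p$. Then $n_i^*=np$ and $n_{ij}^*=np^2$. A count of many rare independent events with mean $\lambda$ has relative error of order $\lambda^{-1/2}$. So the relative error of a degree is smaller than that of $n_{ij}$ by a factor $\sqrt p$. The next section shows that this comparison holds however heterogeneous the network is.

## 3 DCRC AS A RATIO OF THREE COUNTS

Let $\varepsilon$ be the largest entry in rows $i$ and $j$ of $\Omega$. Comparing the sums in equation 1 term by term gives the inequality
$$n_{ij}^*\le\varepsilon\min(n_i^*,n_j^*).\tag{2}$$
Putting the two curvatures over a common denominator gives the identity
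$$\mathrm{DCRC}(i,j)-\mathrm{DCRC}^*(i,j)=\frac{\Delta}{n_in_j},\qquad\text{where}\quad \Delta=n_{ij}-n_{ij}^*U,\quad U=\frac{n_in_j}{n_i^*n_j^*}.\tag{3}$$

**3.1 The diagonal-dominating property.** Under the DCBM, define a vector $\eta$ and a diagonal matrix $G$ by
$$\eta_k=\frac{K\sum_{u\in\mathcal C_k}\theta_u}{\|\theta\|_1},\qquad G_{kk}=\frac{\sum_{u\in\mathcal C_k}\theta_u^2}{\|\theta\|^2},$$
and let $M=[\mathrm{diag}(P\eta)]^{-1}PGP\,[\mathrm{diag}(P\eta)]^{-1}$. The next two statements correspond to Theorem 1 and Corollary 1 of [DC].

**Theorem 1** (Population formula). *Under the DCBM, for $i\in\mathcal C_k$ and $j\in\mathcal C_\ell$,*
$$n_i^*=\frac{\theta_i\|\theta\|_1(P\eta)_k}{K},\qquad n_{ij}^*=\theta_i\theta_j\|\theta\|^2(PGP)_{k\ell},\qquad \mathrm{DCRC}^*(i,j)=\frac{K^2\|\theta\|^2}{\|\theta\|_1^2}M_{k\ell}.\tag{4}$$

**Corollary 1** (Diagonal domination). *Fix $K\ge2$, $P$ and $h_1\ge1$. Let the $\theta_u$ be i.i.d. in $[\alpha_n,h_1\alpha_n]$, where $\alpha_n>0$. Independently, let the $\pi_u$ be i.i.d. uniform on $\{e_1,\dots,e_K\}$. Then*
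$$M\xrightarrow{\mathbb P}M_0:=K^{-1}[\mathrm{diag}(P\mathbf 1_K)]^{-1}P^2[\mathrm{diag}(P\mathbf 1_K)]^{-1}.$$
*Suppose also that $P$ has diagonal entries $a$ and off-diagonal entries $b\neq a$. With probability tending to one, every within-community value of $\mathrm{DCRC}^*$ exceeds every between-community value.*

**Remark.** The limit in [DC] has $K$ in place of $K^{-1}$, a slip that does not affect the ordering. The ordering does need some balance hypothesis. Take $P_{12}=1/2$, with $4n/5$ nodes of parameter $\alpha$ in $\mathcal C_1$ and $n/5$ nodes of parameter $4\alpha$ in $\mathcal C_2$. Then $\eta=(1,1)'$ and $(PGP)_{11}=2/5<1/2=(PGP)_{12}$, so $M_{11}<M_{12}$.

**3.2 Analysis of the three counts.** For comparison, we list the assumptions of [DC] with their original numbering. The $c_r$ and $C_r$ are positive constants.

**Assumption 1.** *For all $k$, $c_1\le\eta_k\le C_1$ and $c_2\le KG_{kk}\le C_2$. The eigenvalues of $PGP$ lie in $(c_3,C_3)$.*

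**Assumption 2.** *$\theta_{\max}\le C_4<1$, $K\theta_{\max}=o(\|\theta\|_1)$ and $K\theta_{\max}^2=o(\|\theta\|^2)$.*

**Assumption 3.** *Every entry of $P\eta$ exceeds $c_5$.*

**Assumption 4.** *$\theta_{\min}\|\theta\|_1\gg\log n$ and $\theta_{\min}^2\|\theta\|^2\gg\log n$.*

**Assumption 5.** *$\theta_{\max}\to0$.*

**Assumption 6.** *The population counts $n_i^*$ and $n_{ij}^*$ tend to infinity.*

Now return to the general independent-edge model. Let $(N,N^*)$ be any of the pairs $(n_i,n_i^*)$, $(n_j,n_j^*)$, $(n_{ij},n_{ij}^*)$. Let $S$ be, respectively, the sum of $A_{iu}$, $A_{ju}$ or $A_{iu}A_{ju}$ over $u\ne i,j$, and put $\lambda=\mathbb ES$.

Different summands use disjoint sets of edges, and none uses $(ij)$. Given $A_{ij}=1$, they are therefore independent Bernoulli variables with parameters $r_u\le\varepsilon$, and $N-S\in\{0,1\}$. Moreover, $\lambda=\sum_u r_u$ is the sum defining $N^*$ with its two terms $u=i,j$ removed. Hence
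$$N^*-2\le\lambda\le N^*,\qquad \big|(N-N^*)-(S-\lambda)\big|\le2.\tag{5}$$

**Lemma 1.** *If $\varepsilon\to0$ and $N^*\to\infty$, then, given $A_{ij}=1$, $(N-N^*)/\sqrt{N^*}\xrightarrow{\mathcal L}\mathcal N(0,1)$.*

**3.3 Large-deviation bounds.** This subsection is not needed for the normal limit. Write $D_{ij}=|\mathrm{DCRC}(i,j)-\mathrm{DCRC}^*(i,j)|$.

**Lemma 2.** *For $t\ge1$, $\ \mathbb P\big(|N-N^*|>4\sqrt{t(N^*+t)}\ \big|\ A_{ij}=1\big)\le2e^{-t}$.*

**Theorem 2.** *In the independent-edge model, suppose $\min(n_i^*,n_j^*)\gg\log n$. For each $\delta>0$ there is a constant $C_\delta$ such that, given $A_{ij}=1$, with probability $1-o(n^{-\delta})$,*
$$D_{ij}\le C_\delta\,\frac{\sqrt{n_{ij}^*\log n}+\log n}{n_i^*n_j^*}.$$

**Corollary 2.** *Under the DCBM and Assumptions 1–4, let $i\in\mathcal C_k$, $j\in\mathcal C_\ell$, $\delta>0$ and $R=[\log n/(\theta_i\theta_j\|\theta\|^2)]^{1/2}$. Given $A_{ij}=1$, the following hold with probability $1-o(n^{-\delta})$, for a constant $c$ independent of $n$:*

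- *$D_{ij}\le cK^2\|\theta\|^2\|\theta\|_1^{-2}R$, whether or not $k=\ell$.*
- *$D_{ij}\le cK(P^2)_{k\ell}\|\theta\|^2\|\theta\|_1^{-2}R$, provided $(PGP)_{k\ell}$ is bounded away from zero. This proviso is automatic when $P$ is fixed.*

These are the bounds of Theorem 3 in [DC], with its constants absorbed into $c$ and without the extra term that it adds to $R$.

**Remark.** The proviso does not appear in [DC], but the between-community bound there can fail when $P$ varies with $n$. Take two equal communities, $\theta_u\equiv1/2$ and $P_{12}=1/n$. Assumptions 1–4 hold. Across communities $n_{ij}^*=1/16$, so $n_{ij}=0$ with probability at least $15/16$. On that event $D_{ij}=\mathrm{DCRC}^*(i,j)\asymp n^{-2}$, while the bound, even with the extra term, is $O(n^{-2}\sqrt{\log n/n})$.

**3.4 Asymptotic distribution.** The normalizations of [DC] are
$$s_n^2=\frac{1}{(n_{ij}^*)^2}\sum_{u\ne i,j}\Omega_{iu}\Omega_{ju}(1-\Omega_{iu})(1-\Omega_{ju}),\qquad \hat v_n^2=\frac{\mathrm{DCRC}(i,j)^2}{n_{ij}},$$
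and its two statistics are
$$T_{4,n}=\frac{\mathrm{DCRC}(i,j)-\mathrm{DCRC}^*(i,j)}{\mathrm{DCRC}^*(i,j)\,s_n},\qquad T_{5,n}=\frac{\mathrm{DCRC}(i,j)-\mathrm{DCRC}^*(i,j)}{\hat v_n}.$$
When $n_{ij}=0$, the statistic $T_{5,n}$ may be given any value.

**Theorem 3** (Main theorem). *In the independent-edge model, suppose $\varepsilon\to0$ and $n_{ij}^*\to\infty$. Then, given $A_{ij}=1$,*
$$T_{4,n}\xrightarrow{\mathcal L}\mathcal N(0,1)\qquad\text{and}\qquad T_{5,n}\xrightarrow{\mathcal L}\mathcal N(0,1).$$

Under the DCBM we have $\varepsilon\le\theta_{\max}^2$, so Assumptions 5 and 6 imply both hypotheses. Theorems 4 and 5 of [DC] follow, and Assumptions 1–4 can be deleted from them.

## 4 DISCUSSION

The normal limit of DCRC rests on two facts about a pair of nodes: each of their edges is unlikely, and they are expected to have many common neighbors. Community balance, the spectrum of $P$ and the number of communities play no role. Estimating the standard error needs no separate argument, because the self-normalized statistic is exactly $\Delta/\sqrt{n_{ij}}$.

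Theorem 3 shares two limitations with the original. It concerns one edge at a time, whereas pruning a network involves many dependent edges. It also excludes edge probabilities of constant order, for which equation 2 no longer makes the degree fluctuations negligible.

## REFERENCES

[DC] *Degree-Corrected Ricci Curvature for Networks.* Manuscript, authors not named.

H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23:493–507, 1952.

R. Durrett. *Probability: Theory and Examples*, 5th edition. Cambridge University Press, 2019.

Q. Feng, S. Guo, and Z. Hu. Average Jaccard index of random graphs. arXiv:2311.09804, 2023.

E. C. Fieller. Some problems in interval estimation. *Journal of the Royal Statistical Society B*, 16:175–185, 1954.

B. Karrer and M. E. J. Newman. Stochastic blockmodels and community structure in networks. *Physical Review E*, 83:016107, 2011.

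V. Kotharkar. LLY Ricci reweighting in stochastic block models: uniform curvature concentration and finite-horizon tracking. arXiv:2603.11060, 2026.

E. A. Leicht, P. Holme, and M. E. J. Newman. Vertex similarity in networks. *Physical Review E*, 73:026120, 2006.

Y. J. Park and D. Li. Lower Ricci curvature for efficient community detection. *Transactions on Machine Learning Research*, 2025.

P. Sarkar, D. Chakrabarti, and P. Bickel. The consistency of common neighbors for link prediction in stochastic blockmodels. *Advances in Neural Information Processing Systems*, 28, 2015.

J. Sia, E. Jonckheere, and P. Bogdan. Ollivier-Ricci curvature-based method to community detection in complex networks. *Scientific Reports*, 9:9800, 2019.

## A PROOFS

Except in Appendix A.2, all probabilities are conditional on $A_{ij}=1$. In particular, $n_i,n_j\ge1$.

### A.1 PROOF OF LEMMA 1

By equation 5, $\lambda\to\infty$ and it suffices to treat $(S-\lambda)/\sqrt\lambda$. Fix $x\in\mathbb R$ and put $z=e^{\mathrm ix/\sqrt\lambda}-1$, where $\mathrm i=\sqrt{-1}$. Then $\operatorname{Re}z\le0$ and $|z|^2\le x^2/\lambda$.

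The numbers $1+r_uz$ and $e^{r_uz}$ lie in the closed unit disk, and by Taylor's formula they differ by at most $r_u^2|z|^2/2$. Replacing one factor at a time gives
$$\Big|\mathbb Ee^{\mathrm ixS/\sqrt\lambda}-e^{\lambda z}\Big|=\Big|\prod_u(1+r_uz)-\prod_ue^{r_uz}\Big|\le\frac{x^2}{2\lambda}\sum_ur_u^2\le\frac{\varepsilon x^2}{2}\to0.$$
Since $\lambda z-\mathrm ix\sqrt\lambda\to-x^2/2$, the characteristic function of $(S-\lambda)/\sqrt\lambda$ tends to $e^{-x^2/2}$. Lévy's continuity theorem gives the claim. $\square$

### A.2 PROOF OF THEOREM 1 AND COROLLARY 1

Grouping the terms of equation 1 by the community of $u$ gives the first two formulas in equation 4. Division gives the third.

For the corollary, condition on $\theta$. Both $\eta_k/K$ and $G_{kk}$ have the form $\sum_uw_u\mathbf 1\{u\in\mathcal C_k\}$, with $\sum_uw_u=1$ and $0\le w_u\le h_1^2/n$. Each therefore has mean $1/K$ and variance at most $h_1^2/n$. Thus $\eta\to\mathbf 1_K$, $G\to K^{-1}I_K$ and $M\to M_0$ in probability.

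In the two-parameter case, the columns of $P$ have equal sums and equal lengths. So $M_0$ is a positive multiple of $P^2$, its diagonal is constant, and for $k\ne\ell$,
$$(P^2)_{kk}-(P^2)_{k\ell}=\tfrac12\|Pe_k-Pe_\ell\|^2=(a-b)^2>0.$$
With probability tending to one, this fixed gap forces every diagonal entry of $M$ above every off-diagonal entry. Equation 4 transfers the ordering to $\mathrm{DCRC}^*$. $\square$

### A.3 PROOF OF LEMMA 2

We use the method of Chernoff (1952). For $|s|\le1$,
$$\mathbb Ee^{s(S-\lambda)}=e^{-s\lambda}\prod_u\big(1+r_u(e^s-1)\big)\le e^{\lambda(e^s-1-s)}\le e^{\lambda s^2}.$$
By Markov's inequality, $\mathbb P(|S-\lambda|>\lambda s+t/s)\le2e^{-t}$ for $0<s\le1$. The choice $s=\sqrt{t/(\lambda+t)}$ gives $\lambda s+t/s\le2\sqrt{t(\lambda+t)}$. Now apply equation 5 and $t\ge1$. $\square$

### A.4 PROOF OF THEOREM 2 AND COROLLARY 2

Write $m=n_{ij}^*$, $d=\min(n_i^*,n_j^*)$ and $L=\log n$. Apply Lemma 2 to the three counts with $t=(\delta+1)L$. Outside an event of probability at most $6n^{-\delta-1}$,
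$$|n_{ij}-m|=O(\sqrt{mL}+L),\qquad |U-1|=O(\sqrt{L/d})=o(1).$$
For large $n$ the implied constants depend only on $\delta$. Equation 2 gives $m\le d$, so $m|U-1|=O(\sqrt{mL})$ and $|\Delta|=O(\sqrt{mL}+L)$. The theorem follows from $D_{ij}=|\Delta|/(Un_i^*n_j^*)$.

For the corollary, Assumptions 1 and 4 give
$$n_i^*\ge\sum_u\Omega_{iu}^2=\theta_i^2\|\theta\|^2(PGP)_{kk}\ge c_3\theta_{\min}^2\|\theta\|^2\gg L,$$
and likewise for $j$. So Theorem 2 applies. Put $\rho=(PGP)_{k\ell}$. By equation 4 and Assumption 3, its bound implies
$$D_{ij}\le\frac{C_\delta K^2\|\theta\|^2}{c_5^2\|\theta\|_1^2}\,R\,(\sqrt\rho+R).$$
The first claim follows from $\rho\le C_3$ and $R\to0$. If $\rho$ is bounded away from zero, then $\sqrt\rho+R=O(\rho)$, and the second claim follows from $\rho\le C_2(P^2)_{k\ell}/K$. Finally, $\Omega_{ij}>0$ forces $P_{k\ell}>0$, so $\rho\ge c_2P_{k\ell}/K$ is bounded away from zero when $P$ is fixed. $\square$

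### A.5 PROOF OF THEOREM 3

Write $m=n_{ij}^*$. By equation 2, $n_i^*,n_j^*\ge m/\varepsilon\to\infty$, so Lemma 1 applies to all three counts. It shows that $n_i/n_i^*$ and $n_j/n_j^*$ are both $1+O_{\mathbb P}(\sqrt{\varepsilon/m})$. Their product is therefore $U=1+o_{\mathbb P}(m^{-1/2})$, and
$$\frac{\Delta}{\sqrt m}=\frac{n_{ij}-m}{\sqrt m}-\sqrt m\,(U-1)\xrightarrow{\mathcal L}\mathcal N(0,1).$$
The lemma also gives $n_{ij}/m\xrightarrow{\mathbb P}1$, so $n_{ij}>0$ with probability tending to one. On that event, equation 3 yields
$$T_{4,n}=\frac{\Delta}{U\,ms_n},\qquad T_{5,n}=\frac{\Delta}{\sqrt{n_{ij}}}.$$
By the definition of $s_n$ and equation 5, $(1-\varepsilon)^2(m-2)\le(ms_n)^2\le m$. Both denominators are thus $\sqrt m\,(1+o_{\mathbb P}(1))$, and Slutsky's lemma gives both limits. $\square$
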